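# Recovering a POMDP from a Predictive State Representation Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that can predict a partially observable system would often like to recover its hidden states as well. Shaw, Manderson, Kessens and Roy show how to do so, up to a partition of the states, when the number of states equals the rank of the Hankel matrix. We show that without this assumption there is no general algorithm. It is undecidable whether a valid Predictive State Representation (PSR) with rational entries describes any finite POMDP, even with one action and rank at most six. When it does, no computable function bounds the number of states needed. With one action this is the realization problem for hidden Markov models, which dates from the 1950s. We also locate where the difficulty begins. Suppose one-step predictions are bounded away from zero. If the influence of events more than $L$ steps old is $o(1/L)$, then every PSR is a finite POMDP. If it is only at most $1/L$, the question is undecidable. Undecidability persists for binary observations, for full-rank transitions, for approximate prediction on all histories, and for quantum hidden states.

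## 1 Introduction

An agent that experiments with a hidden mechanism can build two kinds of model. A Predictive State Representation (PSR) [20] says how likely each future observation is. A Partially Observable Markov Decision Process (POMDP) also says which states the mechanism has and how it moves among them. The first can be obtained by linear algebra from a Hankel matrix of observable likelihoods. The second is needed to attach a new goal to a hidden state.

Shaw et al. [26] convert the first kind of model into the second, up to a partition of the states. They assume that the forward and backward factors of the Hankel matrix are full-rank. The number of states then equals the Hankel rank, and the two models differ by a change of basis. They name this assumption as a limitation, and suggest that systems with more states than rank may need a broader algorithmic framework.

For one action, the question behind that suggestion is old. Following Blackwell and Koopmans [5], Gilbert [15] observed that a hidden Markov model (HMM) has finite Hankel rank. The converse is false [14, 18]. Heller [16] characterized HMMs by the existence of an invariant polyhedral cone, but gave no way to test for one. Anderson [1] and Vidyasagar [28] sought a usable criterion in terms of mixing.

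We prove that no effective criterion exists. From any program we construct a valid, stationary PSR of dimension at most six that is a finite POMDP exactly when the program halts (Theorem 2). It follows that the gap between Hankel rank and number of states has no computable bound in terms of the size of the PSR.

We also prove a matching positive result. A system of finite rank is a finite POMDP whenever its predictions are bounded below and it forgets its past at rate $o(1/L)$ (Theorem 1). Neither condition can be relaxed. The problem is undecidable at rate $1/L$ with predictions bounded below (Theorem 3), and at an exponential rate without the lower bound (Theorem 2). It also stays undecidable if we keep the ergodicity and full-rank transitions of [26] (Theorem 4), or if we allow quantum hidden states (Theorem 5).

## 2 Problem Setting

Fix finite sets of actions $\mathcal A$ and observations $\mathcal O$, and let $\Sigma=\mathcal A\times\mathcal O$. A *system* is a function $p:\Sigma^*\to[0,1]$ with $p(\varepsilon)=1$ and $\sum_o p(h\,ao)=p(h)$ for every history $h$ and action $a$. We write $p(u\mid h)=p(hu)/p(h)$. When there is one action we omit it, and call $p$ *stationary* if $\sum_o p(ow)=p(w)$ for all $w$.

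For a string $w$, let $w_{\le n}$ be its prefix of length $n$ and $\overleftarrow w$ its reversal. For matrices indexed by letters, $M^w$ is their product in the order of $w$.

As in [26], a POMDP has an initial distribution $b_0$, row-stochastic transition matrices $T^a$, and nonnegative diagonal observation matrices $O^{ao}$ with $\sum_oO^{ao}=I$. Rewards play no role here. The POMDP *realizes* $p$ if
$$p(a_1o_1\cdots a_no_n)=b_0^TO^{a_1o_1}T^{a_1}\cdots O^{a_no_n}T^{a_n}\mathbf 1 .$$
A system is *realizable* if some finite POMDP, with arbitrary real entries, realizes it.

It is convenient to let the observation and the next state be correlated. A *generator* for $p$ consists of a distribution $b_0$ and nonnegative matrices $G^{ao}$, with each $\sum_oG^{ao}$ row-stochastic, such that $p(w)=b_0^TG^w\mathbf 1$. It is *positive* if all entries of all $G^{ao}$ are positive.

Every POMDP is a generator, and every generator yields a POMDP. On entering state $i$, draw in advance the observation $\theta(a)$ that each action $a$ would produce. Under $a$, the state $(i,\theta)$ emits $\theta(a)$ and moves according to the normalized row $i$ of $G^{a\theta(a)}$. A positive generator gives positive transition matrices, and hence an ergodic POMDP.

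A *PSR of dimension $r$* for $p$ consists of vectors $m_0,m_\infty\in\mathbb R^r$ and $r\times r$ matrices $M^\sigma$ with $p(w)=m_0^TM^wm_\infty$. The **realization problem** is to decide, from a rational PSR for a system, whether that system is realizable.

We also consider a weak notion of approximation. A function $\hat p$ *$C$-approximates* $p$ if
$$C^{-|w|}p(w)\le \hat p(w)\le C^{|w|}p(w)\qquad\text{for all }w. \tag{1}$$
This holds, for example, when every one-step prediction is correct within a factor $C$.

## 3 Realizing Predictive State Representations

### 3.1 Hankel Matrices and Their Factors

The Hankel matrix of $p$ is $\mathcal H_{h,u}=p(hu)$. Its rank is the least dimension of a PSR for $p$. In a PSR of least dimension $r$, the vectors $m_0^TM^h$ span $\mathbb R^r$, and so do the vectors $M^um_\infty$. A rational PSR can be reduced to least dimension by rational linear algebra [3, 7].

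We say that a function $\hat p$ on strings has a *nonnegative factorization* if, for some finite $n$,
$$\hat p(hu)=\langle \mathbf{Forw}_h,\mathbf{Back}_u\rangle\quad\text{for all }h,u,\qquad \mathbf{Forw}_h,\mathbf{Back}_u\in\mathbb R^n_{\ge0}.$$
The forward and backward matrices of a POMDP give such a factorization. We do not assume that they have rank $n$.

### 3.2 Assumptions

Our positive result uses two conditions, both stated in terms of observable quantities. A system has a *floor* $c>0$ if $p(\sigma\mid h)\ge c$ for all $h\in\Sigma^*$ and $\sigma\in\Sigma$. When all strings have positive likelihood, we measure memory by
$$\operatorname{var}_L=\sup\big\{|p(\sigma\mid hu)-p(\sigma\mid h'u)|:\ h,h'\in\Sigma^*,\ |u|\ge L,\ \sigma\in\Sigma\big\}.$$
This is the largest effect that events more than $L$ steps old can have on the next prediction.

### 3.3 Constructing a POMDP

**Theorem 1.** *For a system $p$ with any number of actions, the following are equivalent.*

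1. *$p$ has a positive generator.*
2. *$p$ has finite Hankel rank, a floor, and $\operatorname{var}_L=O(\rho^L)$ for some $\rho<1$.*
3. *$p$ has finite Hankel rank, a floor, and $\operatorname{var}_L=o(1/L)$.*

*If these hold and $p$ has a rational PSR, the generator can be chosen rational.*

The states we construct are the vertices of a polytope that the PSR updates map into itself, as in [9, 16]. To find one, we enlarge the convex hull of the predictive states. An enlargement by $L^{-o(1)}$ keeps the likelihood of every string of length $L$ positive. Each such string then returns the enlarged set to within $o(1/L)$ of the original, which leaves room for a polytope. The proof is in Appendix A.1.

## 4 Deciding Realizability

**A running example.** Consider a hidden point in the unit square. With probability one half, the system moves the point by a randomly chosen affine contraction and announces which one it used. Otherwise it tosses a coin whose bias is a quadratic function of the point, announces the result, and resamples the point. Its state space is infinite, but six moments of the point suffice for prediction. We will need a slightly more general form of this example.

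**Definition 1 (Affine System).** Fix a finite alphabet $\Delta$, rational affine maps $\varphi_t$ of $[0,1]^d$ into itself for $t\in\Delta$, a rational polynomial $\Psi:[0,1]^d\to[0,1]$, and a distribution $\nu$ on $[0,1]^d$ with given rational moments. The *affine system* starts at a point $z\sim\nu$. At each step it does one of the following.

- For each $t\in\Delta$, with probability $1/(2|\Delta|)$, it emits $t$ and moves to $\varphi_t(z)$.
- With probability $\Psi(z)/4$, it emits $\mathtt 1$ and resamples $z\sim\nu$.
- With probability $1/2-\Psi(z)/4$, it emits $\mathtt 0$ and resamples $z\sim\nu$.

Its *score* is $F(x)=\int\Psi\circ\varphi_x\,d\nu$, where $\varphi_{t_1\cdots t_n}=\varphi_{t_1}\circ\cdots\circ\varphi_{t_n}$.

**Lemma 1.** *Let $p$ be an affine system with $\deg\Psi\le k$ and $F>0$. One can compute a rational PSR for $p$ of dimension $\binom{d+k}{k}$. For all strings $h,w$ and all $x\in\Delta^*$,*
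$$p(h\mathtt 0w)=p(h\mathtt 0)\,p(w),\qquad p(\overleftarrow x\mathtt 1)=\tfrac14(2|\Delta|)^{-|x|}F(x). \tag{2}$$
*Moreover $\operatorname{var}_L\le\frac14\sup\{|F(xy)-F(xy')|:|x|\ge L\}$, and $p$ has a floor if $\inf F>0$.*

### 4.1 Undecidability at Rank Six

A *program* $\mathsf P$ is a Turing machine started on an empty tape.

**Theorem 2.** *Fix an integer $C\ge1$. There are a finite observation set and an algorithm that maps each program $\mathsf P$ to a rational PSR of dimension at most six. The PSR defines a stationary one-action system in which all strings have positive likelihood and $\operatorname{var}_L\le2^{-L}$.*

1. *If $\mathsf P$ halts, an ergodic POMDP with rational entries realizes the system.*
2. *If $\mathsf P$ does not halt, no function with a nonnegative factorization $C$-approximates the system. In particular, the system is not realizable.*

**Corollary 1.** *The realization problem is complete for the recursively enumerable sets, already for one action and dimension at most six. For no $C\ge1$ is there a computable function $\beta$ such that every realizable PSR of dimension at most six, written with $k$ bits, is $C$-approximated by a POMDP with at most $\beta(k)$ states.*

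Thus a promise that the PSR came from a POMDP is of little help. Exhaustive search will then find the number of states, but no conversion algorithm has a computable bound on its running time.

### 4.2 Encoding a Computation

We start from the standard encoding of a computation as an infinite Post correspondence [24]. We need the following version.

**Lemma 2.** *There are a finite alphabet $\Gamma$, a finite set $\mathcal D$ of dominoes, and nonempty words $\mathrm{rd}(t),\mathrm{wr}(t)\in\Gamma^*$ for $t\in\mathcal D$, with the following property. From $\mathsf P$ one can compute $x_{\mathsf P}\in\Gamma^*$ such that the equation*
$$\mathrm{rd}(w)=x_{\mathsf P}\,\mathrm{wr}(w) \tag{3}$$
*in infinite sequences $w$ of dominoes has no solution if $\mathsf P$ halts. Otherwise it has exactly one solution $w^*$, and $w^*$ is not ultimately periodic.*

Here $\mathrm{rd}$ and $\mathrm{wr}$ extend to sequences by concatenation. Put $N=|\mathcal D|$ and fix an integer base $B>\max(C,|\Gamma|+2)$. Identify $\Gamma$ with the digits $1,\dots,|\Gamma|$ and write $[x]=\sum_ix_iB^{-i}$. Following Dube [10], we turn dominoes into contractions of the square:
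$$\varphi_t(\xi,\zeta)=\big([\mathrm{rd}(t)]+B^{-|\mathrm{rd}(t)|}\xi,\ \ [\mathrm{wr}(t)]+B^{-|\mathrm{wr}(t)|}\zeta\big).$$
Set $\Lambda(\xi,\zeta)=\xi-[x_{\mathsf P}]-B^{-|x_{\mathsf P}|}\zeta$. Let $p_{\mathsf P}$ be the affine system with these maps, $\Psi=\Lambda^2$, and $\nu$ uniform. Denote its score by $f$.

**Lemma 3.** *We have $0<f\le1$ and $|f(xy)-f(xy')|\le4B^{-|x|}$. If $\mathsf P$ halts, then $\inf f>0$. Otherwise $f(w^*_{\le n}y)\le4B^{-2n}$ for all $n$ and $y$, while $f(w_{\le n})$ has a positive limit for every infinite $w\ne w^*$.*

### 4.3 Ruling Out Nonnegative Factors

In a nonnegative factorization, two strings whose vectors have the same support have comparable likelihoods in every context. There are only finitely many supports. The score of a program that never halts, however, distinguishes infinitely many prefixes of $w^*$.

**Lemma 4.** *Suppose $\mathsf P$ does not halt and $C<B$. There are no $\kappa>0$ and nonnegative vectors $X_x,Y_y$ of a common finite dimension such that*
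$$\kappa\, C^{-|xy|}f(xy)\le\langle X_x,Y_y\rangle\le\kappa^{-1}C^{|xy|}f(xy)$$
*for all $x,y\in\mathcal D^*$ with $x$ nonempty.*

**Summary.** The system $p_{\mathsf P}$ always has rank at most six and forgets exponentially fast. If $\mathsf P$ halts, it has a floor, and Theorem 1 realizes it. If not, Lemma 4 excludes every finite model. Appendices A.2 to A.6 give the details.

## 5 On the Necessity of the Assumptions

Theorem 2 shows that the floor in Theorem 1 is needed. The rate of forgetting is sharp as well.

In the next three theorems, a *reduction* is an algorithm that maps each program to a rational PSR of a stationary one-action system that is realizable exactly when the program halts. Observation sets, floors and dimension bounds do not depend on the program.

**Theorem 3.** *There is a reduction whose PSRs have dimension at most eight, a floor, and $\operatorname{var}_L\le1/L$ for all $L\ge1$.*

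The construction hides the coin toss and lets it affect only the length of a pause. Several other restrictions also fail to make the problem decidable.

**Theorem 4.** *There is a reduction with each of the following properties.*

1. *The dimension is at most six and there is a floor $c$. If the program does not halt, every finite POMDP gets some one-step prediction wrong by more than $c/2$.*
2. *The dimension is bounded and there are two observations.*
3. *The dimension is bounded and there are three observations. If the program halts, the system is realized by an ergodic POMDP whose transition matrix is full-rank.*

The POMDPs in the last item satisfy all the assumptions of [26] other than the one on the forward and backward matrices. That assumption therefore cannot simply be removed.

Finally, one might enlarge the class of models. A *quantum HMM* has a finite-dimensional density matrix $\varrho$ and completely positive maps $\mathcal E_o$ whose sum preserves the trace [23]. Its likelihoods satisfy $p(hu)=\operatorname{tr}(\mathcal E_h(\varrho)\,\mathcal E_u^*(I))$. This is a *psd factorization*: $p(hu)$ is the trace inner product of two positive semidefinite matrices of fixed size, one depending on $h$ and one on $u$.

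**Theorem 5.** *There is a reduction of bounded dimension whose system has no psd factorization when the program does not halt. Hence realizability is undecidable for quantum HMMs, and for every model class between finite HMMs and quantum HMMs.*

Proofs are in Appendices A.7 to A.9.

## 6 Related Work

Invariant cones were introduced into realization theory by Dharmadhikari [9] and Heller [16]. Finite-rank systems that are not HMMs were given by Fox and Rubin [14] and Jaeger [18]. The closest antecedent of Theorem 1 is due to Vidyasagar [28], building on Anderson [1]. It obtains an HMM from finite rank, mixing, uniform forgetting and an additional technical condition. Theorem 1 needs no additional condition when there is a floor and the rate is $o(1/L)$. Theorem 3 shows that no decidable condition characterizes realizability at rate $1/L$.

Efficient recovery algorithms assume rank conditions or generic parameters [2, 17, 26]. Zubia and Jansen [29] study the complexity of HMM identification. It is known to be undecidable whether a given linear representation defines nonnegative likelihoods [8, 19]. That obstacle does not arise for the PSR of an actual system, and all our instances are valid by construction.

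Dube [10] used Post correspondences to show that it is undecidable whether a self-affine set meets a line. Fijalkow et al. [13] used infinite correspondences to prove undecidability for semilinear invariants, which need not be convex. Monniaux [22] treated convex invariants of programs with nonlinear guards. The domino encoding comes from this line of work. Our contribution is its connection to the existence of hidden states.

For weighted automata, the corresponding question asks when negative weights can be eliminated. Soittola [27] answered it for one letter, and Lopez [21] for commutative series of polynomial growth. Appendix A.6 shows that it is undecidable in general.

Monràs and Winter [23] studied the quantum realization problem, and Fanizza et al. [11] found finite-rank systems with no quantum realization. The last step in the proof of Theorem 5 is the local sum-of-squares argument of Scheiderer [25], in the form used by Fawzi [12].

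## 7 Conclusion and Future Work

No algorithm can tell which PSRs describe finite POMDPs, and those that do may need uncomputably many states. Among systems with a floor, forgetting at rate $o(1/L)$ guarantees a realization, while at rate $1/L$ the question is undecidable.

Our negative results concern exact realization and approximation on every history. They do not exclude good approximation on average or over a fixed horizon, and the number of states needed for that deserves study. The smallest undecidable rank also remains open. Systems of rank at most two are realizable, since the closed convex hull of their predictive states is a point or a segment. This leaves ranks three, four and five.

## A Appendix: Omitted Proofs

### A.1 Proof of Theorem 1

**(1) implies (2).** The rank is at most the number of states, and the smallest entry of the generator is a floor. By Birkhoff's theorem [4], a positive matrix maps the nonzero nonnegative vectors into a set of finite diameter in Hilbert's projective metric, and contracts that metric by a factor less than one. So the beliefs after $hu$ and $h'u$ differ by $O(\rho^{|u|})$ for some $\rho<1$, uniformly in $h,h',u$. The same then holds for their predictions.

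**(2) implies (3).** This is immediate.

**(3) implies (1).** Let $c$ be a floor, and take a PSR of least dimension $r$. We work with row vectors in the affine space $E=\{x:xm_\infty=1\}$, and take interiors relative to $E$. Define
$$x_h=\frac{m_0^TM^h}{p(h)},\qquad \ell_u(x)=xM^um_\infty,\qquad \Phi_u(x)=\frac{xM^u}{\ell_u(x)} .$$
Then $\ell_u(x_h)=p(u\mid h)$ and $\Phi_u(x_h)=x_{hu}$. Where $\ell_u>0$, the map $\Phi_u$ sends convex combinations of points to convex combinations of their images. Since the $x_h$ span $\mathbb R^r$, we also have $\sum_oM^{ao}m_\infty=m_\infty$ for each $a$.

Choose strings $u_1,\dots,u_r$, of length at most some $s$, such that the vectors $M^{u_i}m_\infty$ form a basis. Use the norm $\|x\|=\max_i|\ell_{u_i}(x)|$. The closed convex hull $K$ of the $x_h$ is compact and has nonempty interior. So $K-K$ contains a ball of some radius $\rho_0>0$ about the origin in $\{x:xm_\infty=0\}$.

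*Contraction and distortion.* On $K$ we have $\ell_u\ge c^{|u|}$, and $\Phi_u(K)\subseteq K$. Each $p(u_i\mid hu)$ is a product of at most $s$ one-step predictions, and changing $h$ changes each factor by at most $\operatorname{var}_{|u|}$. Therefore
$$\operatorname{diam}\Phi_u(K)\le s\operatorname{var}_{|u|}. \tag{4}$$
Comparing $p(u\mid h')$ with $p(u\mid h)$ one factor at a time gives
$$\ell_u(x')\le D_L\,\ell_u(x)\quad(x,x'\in K,\ |u|\le L),\qquad D_L=\prod_{j<L}\Big(1+\frac{\operatorname{var}_j}{c}\Big). \tag{5}$$
By hypothesis $\log D_L=o(\log L)$, so $D_L\operatorname{var}_L\to0$. Fix $L\ge1$ such that, with $\eta=1/(2D_L)$,
$$2s\operatorname{var}_L<\eta\rho_0/2 .$$

*Enlarging $K$.* Let $K'=K+\eta(K-K)$, which contains the $\eta\rho_0$-neighborhood of $K$. Take $y=x+\eta(x'-x'')$ with $x,x',x''\in K$, and let $|u|\le L$. By (5), $\ell_u(y)\ge\ell_u(x)/2>0$. Also
$$\Phi_u(y)-\Phi_u(x)=\frac{\eta\ell_u(x')}{\ell_u(y)}\big(\Phi_u(x')-\Phi_u(x)\big)-\frac{\eta\ell_u(x'')}{\ell_u(y)}\big(\Phi_u(x'')-\Phi_u(x)\big),$$
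and both fractions lie in $[0,1]$. If $|u|=L$, then (4) places $\Phi_u(y)$ at distance less than $\eta\rho_0/2$ from $K$.

Choose a polytope $Q_0\subseteq K'$ containing the $(\eta\rho_0/2)$-neighborhood of $K$. We have shown that $\Phi_u(Q_0)\subseteq\operatorname{int}Q_0$ whenever $|u|=L$.

*From $L$ steps to one.* For $0\le j\le L$, let $U_j$ be the set of $y\in E$ such that $\ell_u(y)>0$ for all $|u|\le L-j$ and $\Phi_u(y)\in\operatorname{int}Q_0$ for all $|u|=L-j$. These sets are open and convex, and
$$Q_0\subseteq U_0,\qquad \Phi_\sigma(U_j)\subseteq U_{j+1}\quad(j<L),\qquad U_L=\operatorname{int}Q_0 .$$
Inductively choose a polytope $Q_{j+1}\subseteq U_{j+1}$ whose interior contains the compact set $\bigcup_\sigma\Phi_\sigma(Q_j)$. Let $Q$ be the convex hull of $Q_0,\dots,Q_{L-1}$. It also contains $Q_L$.

Each vertex $y_i$ of $Q$ lies in some $Q_j$ with $j<L$. Hence $\ell_\sigma(y_i)>0$ and $\Phi_\sigma(y_i)\in\operatorname{int}Q$. An interior point of a polytope is a convex combination of all its vertices with positive weights, so
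$$y_iM^\sigma=\sum_kG^\sigma_{ik}\,y_k\qquad\text{with all }G^\sigma_{ik}>0 .$$
Multiplying by $m_\infty$ and summing over observations shows that $\sum_oG^{ao}$ is row-stochastic. Write $m_0^T\in K\subseteq Q$ as a convex combination of the vertices, with weights $b_0$. Then $p(w)=m_0^TM^wm_\infty=b_0^TG^w\mathbf 1$.

If the PSR is rational, rational points are dense in $E$, so all the polytopes can be given rational vertices. The weights then solve feasible systems of rational linear constraints, and can be chosen rational. ∎

### A.2 Proof of Lemma 1, and Stationary Versions

On polynomials $\psi$ of degree at most $k$ in $d$ variables, define
$$M^t\psi=\frac{\psi\circ\varphi_t}{2|\Delta|},\qquad M^{\mathtt 1}\psi=\frac\Psi4\int\psi\,d\nu,\qquad M^{\mathtt 0}\psi=\Big(\frac12-\frac\Psi4\Big)\int\psi\,d\nu .$$
These maps are rational in the monomial basis. By induction on $u$, the polynomial $M^u1$ evaluated at $z$ is the probability of emitting $u$ from $z$. So we obtain a PSR by taking $m_\infty=1$ and $m_0^T\psi=\int\psi\,d\nu$.

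Given a history, let $x$ list the letters emitted since the last bit, or since the start, newest first. The probability of a letter does not depend on the point, so the point is conditionally distributed as $\varphi_x(z)$ with $z\sim\nu$. The next observation is therefore $t$, $\mathtt 1$ or $\mathtt 0$ with respective probabilities
$$\frac1{2|\Delta|},\qquad \frac{F(x)}4,\qquad \frac12-\frac{F(x)}4 .$$
This gives (2) and the floor. If two histories share a suffix of length $L$, their words $x$ either coincide or share a prefix of length $L$. This gives the bound on $\operatorname{var}_L$. ∎

The next lemma lets us make our systems stationary.

**Lemma 5.** *Let $p$ be a one-action system with a rational PSR. The limit*
$$\bar p(w)=\lim_{n\to\infty}\frac1n\sum_{j<n}\ \sum_{|h|=j}p(hw)$$
*exists and is a stationary system. A rational PSR for $\bar p$, of no larger dimension, can be computed. A generator or POMDP for $p$ becomes one for $\bar p$ when started from a suitable stationary distribution. A floor for $p$ is a floor for $\bar p$. If $\bar p$ is positive on all strings, upper bounds on $\operatorname{var}_L$ also carry over.*

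*Proof.* Reduce the PSR to least dimension and put $M=\sum_oM^o$. The numbers $m_0^TM^hM^jM^um_\infty$ are probabilities, and the vectors on either side of $M^j$ span. So the powers of $M$ are bounded. Their averages therefore converge to the projection $\Pi$ onto $\ker(I-M)$ along the image of $I-M$, which is rational and computable. Replacing $m_0^T$ by $m_0^T\Pi$ gives a PSR for $\bar p$, and $\Pi M=\Pi$ gives stationarity.

The same averaging applies to the stochastic matrix of a generator or POMDP. Finally, when $\bar p(w)>0$, the prediction $\bar p(o\mid w)$ is a limit of weighted averages of the predictions $p(o\mid hw)$. This gives the last two claims. ∎

For an affine system with $F>0$, equation (2) yields
$$\bar p(\mathtt 0w)=\bar p(\mathtt 0)\,p(w),\qquad \bar p(\mathtt 0)\ge\tfrac14 . \tag{6}$$
In particular, $\bar p(w)\ge\bar p(\mathtt 0w)>0$ for every $w$.

### A.3 Proof of Lemma 2

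Fix a deterministic universal Turing machine with a two-way tape and blank $\square$. It moves its head at every step and halts when no transition applies. Let $\Gamma$ consist of its tape symbols, its states, and a separator $\#$. Write a configuration as a word with the state immediately before the scanned symbol.

The dominoes, written $\mathrm{rd}\to\mathrm{wr}$, are the following, where $\tau$ ranges over tape symbols.

- $\tau\to\tau$.
- $\tau q\tau'\to\tau\tau''q'$, if in state $q$ on $\tau'$ the machine writes $\tau''$, moves right and enters $q'$.
- $\tau q\tau'\to q'\tau\tau''$, if it moves left instead.
- $\#\to\square\#\square$.

Let $Z_0$ be the initial configuration on input $\mathsf P$, with a blank added at each end. Let $Z_{j+1}$ be the successor of $Z_j$, again with a blank added at each end. Put $x_{\mathsf P}=Z_0\#\square$.

Only the last domino reads $\#$, and a state can be read only as the middle letter of a transition domino. So $Z_j\#$ cannot be parsed into read words if $Z_j$ is a halting configuration. Otherwise it has exactly one parsing $w^{(j)}$. By induction on $j$, every solution of (3) begins with $w^{(0)}\cdots w^{(j)}$, and
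$$x_{\mathsf P}\,\mathrm{wr}(w^{(0)}\cdots w^{(j)})=Z_0\#\cdots Z_j\#Z_{j+1}\#\square .$$
Thus there is no solution if $\mathsf P$ halts. Otherwise $w^*=w^{(0)}w^{(1)}\cdots$ is the only solution. The gaps between its separator dominoes increase strictly, so it is not ultimately periodic. ∎

### A.4 Proof of Lemma 3

The affine function $\Lambda\circ\varphi_x$ is nonconstant and takes values in $[-1,1]$ on the square. Hence $0<f\le1$.

The rectangle $R_x=\varphi_x([0,1]^2)$ has sides at most $B^{-|x|}$. On it, $\Lambda$ varies by at most $2B^{-|x|}$ and $\Lambda^2$ by at most $4B^{-|x|}$. Every $f(xy)$ is an average of $\Lambda^2$ over points of $R_x$. This proves the bound on $|f(xy)-f(xy')|$.

For infinite $w$, the point $([\mathrm{rd}(w)],[\mathrm{wr}(w)])$ lies in $R_{w_{\le n}}$ for all $n$. The value of $\Lambda$ there is
$$\delta(w)=[\mathrm{rd}(w)]-[x_{\mathsf P}\,\mathrm{wr}(w)] .$$
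Therefore $|f(w_{\le n})-\delta(w)^2|\le4B^{-n}$. The digits $0$ and $B-1$ are never used, so distinct infinite words have distinct values. Hence $\delta(w)=0$ exactly when $w$ solves (3).

If $\mathsf P$ halts, $\delta$ is continuous and nowhere zero on the compact space of infinite sequences. So $f$ is bounded below by a positive constant on all sufficiently long words. It is positive on the finitely many others.

If $\mathsf P$ does not halt, $\Lambda$ vanishes somewhere in $R_{w^*_{\le n}}$, so $\Lambda^2\le4B^{-2n}$ throughout that rectangle. For $w\ne w^*$ we have $f(w_{\le n})\to\delta(w)^2>0$. ∎

### A.5 Proof of Lemma 4

Suppose such vectors exist. There are $1\le i<j$ such that $X_x$ and $X_{x'}$ have the same support, where $x=w^*_{\le i}$ and $x'=w^*_{\le j}$. Then $X_x\ge\kappa'X_{x'}$ entrywise for some $\kappa'>0$.

Write $w^*=xy$. Pairing with $Y_{y_{\le n}}$ gives, for every $n$,
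$$\kappa^{-1}C^{i+n}f(xy_{\le n})\ \ge\ \kappa'\kappa\,C^{-j-n}f(x'y_{\le n}).$$
By Lemma 3 the left side is $O(C^nB^{-2n})$.

If $x'y=xy$, then $y$ would be periodic, contrary to Lemma 2. So $x'y\ne w^*$, and by Lemma 3 the right side is $\Omega(C^{-n})$. This contradicts $C<B$. ∎

### A.6 Proofs of Theorem 2 and Corollary 1

*Theorem 2.* The algorithm outputs a PSR for $\bar p_{\mathsf P}$. By Lemmas 1, 3 and 5 and equation (6), its dimension is at most $\binom42=6$, all strings have positive likelihood, and $\operatorname{var}_L\le B^{-L}$.

If $\mathsf P$ halts, then $\inf f>0$, so $p_{\mathsf P}$ has a floor. Theorem 1 gives a positive rational generator for $p_{\mathsf P}$, and likewise for $\bar p_{\mathsf P}$. Section 2 converts it into an ergodic POMDP.

Suppose $\mathsf P$ does not halt, and $\hat p(hu)=\langle\mathbf{Forw}_h,\mathbf{Back}_u\rangle$ is a nonnegative factorization that $C$-approximates $\bar p_{\mathsf P}$. By (2) and (6),
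$$\bar p_{\mathsf P}(\mathtt 0\overleftarrow y\,\overleftarrow x\mathtt 1)=\tfrac14\bar p_{\mathsf P}(\mathtt 0)\,(2N)^{-|xy|}f(xy).$$
The vectors $X_x=(2N)^{|x|}\mathbf{Back}_{\overleftarrow x\mathtt 1}$ and $Y_y=(2N)^{|y|}\mathbf{Forw}_{\mathtt 0\overleftarrow y}$ then contradict Lemma 4. Omitting the initial $\mathtt 0$ shows in the same way that $p_{\mathsf P}$ has no nonnegative factorization. ∎

*Corollary 1.* We use two standard facts. Linear representations of dimensions $n$ and $r$ that agree on strings of length at most $n+r$ agree everywhere [3]. Solvability over $\mathbb R$ of finitely many polynomial equations and inequalities with rational coefficients is decidable, by Tarski's theorem.

So we can test for an $n$-state realization for each $n$ in turn, and realizability is recursively enumerable. Theorem 2 gives completeness.

Suppose $\beta$ existed. We may take $C$ to be an integer. Given $\mathsf P$, compute the PSR of Theorem 2 and the bound $n$ supplied by $\beta$. For $L=1,2,\dots$, test whether some POMDP with at most $n$ states satisfies (1) on all strings of length at most $L$.

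If $\mathsf P$ halts, every test succeeds. If it does not halt, some test fails, because the constraints are closed, the parameter space is compact, and no point satisfies them all. Non-halting would thus be recursively enumerable, which is false. ∎

**Remark (weighted automata).** By (2), for a suitable integer $S$ the function $S^{|x|+1}f(x)$ is computed by an automaton with at most six states and integer weights. Its values are positive integers. If $\mathsf P$ halts, it is also computed with nonnegative rational weights. Fliess's theorem states that an $\mathbb N$-valued function with this property can be computed with weights in $\mathbb N$ [3]. If $\mathsf P$ does not halt, Lemma 4 excludes nonnegative weights. So it is undecidable whether a $\mathbb Z$-rational series with positive coefficients is $\mathbb N$-rational.

### A.7 Proof of Theorem 3

We first record that factorizations survive limits on one side.

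**Lemma 6.** *Let $(Y_y)$ be a family and $(X_n)$ a sequence of positive semidefinite matrices of one size. Suppose $\operatorname{tr}(X_nY_y)$ converges for each $y$. Then some positive semidefinite $X$ satisfies $\operatorname{tr}(XY_y)=\lim_n\operatorname{tr}(X_nY_y)$ for all $y$. If all the given matrices are diagonal, $X$ can be taken diagonal.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the sum of the ranges of the $Y_y$. Replacing $X_n$ by $\Pi X_n\Pi$ changes none of the traces, and preserves diagonality in the diagonal case. Some finite sum of the $Y_y$ dominates a positive multiple of $\Pi$. So the new sequence is bounded, and any limit point serves as $X$. ∎

*Construction.* We modify $p_{\mathsf P}$ by adding two hidden states $W_1,W_2$. The observations are the dominoes and a pause symbol $\circ$. Where $p_{\mathsf P}$ would emit $\mathtt 0$, the new system emits $\circ$ and enters $W_1$. Where $p_{\mathsf P}$ would emit $\mathtt 1$, it emits $\circ$ and enters $W_2$. The new states behave as follows.

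| State | Emit $\circ$, go to $W_1$ | Emit $\circ$, go to $W_2$ | Emit a given domino $t$ |
|---|---|---|---|
| $W_1$ | $1/2$ | $0$ | $1/(2N)$ |
| $W_2$ | $1/4$ | $1/2$ | $1/(4N)$ |

On emitting $t$ from either state, the system returns to the square at $\varphi_t(z)$, with $z$ uniform. Call this system $q$, and let the reduction output $\bar q$.

The six moments and the masses of $W_1,W_2$ give a rational PSR of dimension eight. Every observation has probability at least $1/(4N)$ from every hidden state, so this is a floor.

*Forgetting.* The probability of $k$ consecutive pauses is $2^{-k}$ from $W_1$ and $2^{-k}(1+k/2)$ from $W_2$. After a maximal block $\overleftarrow x$ of dominoes, the probability of $k+1$ consecutive pauses is therefore
$$2^{-(k+1)}\big(1+kf(x)/4\big). \tag{7}$$
After those pauses, the probability of another is
$$\frac12+\frac{f(x)}{2(4+kf(x))}, \tag{8}$$
and the dominoes share the remaining probability equally. After a domino, predictions do not depend on the history.

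Consider two histories with a common suffix of length $L$ that ends in a pause. If the suffix ends in at least $L/2$ pauses, then for both histories the last term of (8) lies in $[0,1/L]$. Otherwise they have the same $k$, and their words $x$ coincide or share a prefix of length at least $L/2$. The last term of (8) is $\frac18$-Lipschitz in $f(x)$, so the predictions differ by at most $\frac12B^{-L/2}\le1/L$. Thus $\operatorname{var}_L\le1/L$. Lemma 5 transfers this bound and the floor to $\bar q$.

*If $\mathsf P$ halts.* Take a generator $(b_0,G)$ for $p_{\mathsf P}$. Relabel its $\mathtt 0$- and $\mathtt 1$-transitions by $\circ$, and redirect them to $W_1$ and $W_2$ respectively. When $W_1$ or $W_2$ emits $t$, return with distribution $2Nb_0^TG^t$. This is a generator for $q$, so $\bar q$ is realizable.

*If $\mathsf P$ does not halt.* The likelihood $\bar q(\circ t)$ is positive and independent of $t$. By (7), for nonempty $x$,
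$$\bar q\big(\circ\overleftarrow y\,\overleftarrow x\circ^{k+1}\big)=\bar q(\circ t)\,(2N)^{1-|xy|}\,2^{-(k+1)}\big(1+kf(xy)/4\big).$$
Suppose $\bar q$ had a nonnegative factorization. Splitting the string after $\overleftarrow y$ and rescaling gives nonnegative vectors with
$$\langle X_{x,k},Y_y\rangle=4/k+f(xy).$$
Let $k\to\infty$ and apply Lemma 6 to diagonal matrices. We obtain $\langle X_x,Y_y\rangle=f(xy)$, contrary to Lemma 4. ∎

### A.8 Proof of Theorem 4

**(1) Additive error.** Take $C=2$, and write $p=p_{\mathsf P}$. Let $q(w)=\bar p(\overleftarrow w)$. This is a stationary system, and transposing the PSR of $\bar p$ gives a PSR for it.

To find a floor, we need $\bar p(ou)\ge c\,\bar p(u)$ for all $o$ and $u$. Let $\psi_u(z)$ be the probability that $p$ emits $u$ from the point $z$. It is a polynomial of degree at most two, it is nonnegative on the square, and $\bar p(u)\le\max\psi_u$. By (6), $\bar p(ou)\ge\bar p(\mathtt 0ou)\ge p(ou)/4$. Furthermore,
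$$p(tu)=\frac1{2N}\int\psi_u\circ\varphi_t,\qquad p(\mathtt 0u)\ge\frac14\int\psi_u,\qquad p(\mathtt 1u)\ge\frac1{48}\int\psi_u .$$
The last bound uses $\int\Lambda^2\ge\operatorname{Var}\xi=1/12$. The maps $\psi\mapsto\int|\psi|$ and $\psi\mapsto\int|\psi\circ\varphi_t|$ are finitely many norms on a six-dimensional space. Each is therefore at least a constant times $\max|\psi|$. This gives a floor $c$ independent of $\mathsf P$.

If $\mathsf P$ halts, $\bar p$ has a positive generator $G$ started from its stationary distribution $\pi>0$. The matrices $\operatorname{diag}(\pi)^{-1}(G^o)^T\operatorname{diag}(\pi)$, started from $\pi$, generate $q$.

If a POMDP made all one-step predictions of $q$ within $c/2$, it would $2$-approximate $q$. Reversing strings would give a function with a nonnegative factorization that $2$-approximates $\bar p$. By Theorem 2, $\mathsf P$ would then halt.

**(2) Two observations.** Number the observations of $p$ from $1$ to $k=N+2$, giving $\mathtt 0$ the number $1$. Encode observation $j$ as $\mathrm{code}(j)=\mathtt x^{j-1}\mathtt y$.

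Add a counter in $\{0,\dots,k-1\}$ to the hidden state, initially zero. If the counter is positive, emit $\mathtt x$ and decrement it. If it is zero, emit $\mathtt y$, run one step of $p$ to obtain an observation $j$, and set the counter to $j-1$. The resulting system $p_2$ has a rational PSR of dimension $6k$, with one block per counter value. The reduction outputs $\bar p_2$.

If $\mathsf P$ halts, apply the same construction to a positive generator for $p$. The observation is a function of the state, so the result is a POMDP. Its transition matrix is irreducible and has a self-loop at every state with counter zero.

For the converse, note that $\mathtt{yy}$ signals a completed reset. Hence
$$\bar p_2\big(\mathtt{yy}\,\mathrm{code}(h)\,\mathrm{code}(u)\big)=\bar p_2(\mathtt{yy})\,p(hu).$$
A $\mathtt y$ occurs at least once every $k$ steps, and is followed by another with probability at least $1/4$. So $\bar p_2(\mathtt{yy})>0$. A nonnegative factorization of $\bar p_2$ thus gives one of $p$, and $\mathsf P$ halts by Appendix A.6.

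**(3) Full-rank transitions.** Add to the stationary system $\bar p_2$ an independent, uniformly distributed register in $\mathbb Z_3$. The observation is the current value of the register. After each observation, nothing changes with probability $2/3$. Otherwise the binary system takes one step, and the register increases by $1$ for $\mathtt x$ or by $2$ for $\mathtt y$. This system $p_3$ is stationary and has a rational PSR of dimension at most $18k$.

If $\mathsf P$ halts, part (2) yields a POMDP for $p_3$ with transition matrix $\frac23I+\frac13T'$, where $T'$ is stochastic. This matrix is strictly diagonally dominant, so it is full-rank. It is irreducible, because the self-loops from part (2) advance the register by $2$. It is aperiodic, because its diagonal is positive.

For the converse, encode a binary history $h$ as the string of $|h|+1$ register values that has the corresponding increments and ends in $0$. Encode $u$ as the corresponding $|u|$ further values. Consecutive values always differ, so the concatenation has likelihood $3^{-|hu|-1}\bar p_2(hu)$ under $p_3$. A nonnegative factorization of $p_3$ therefore gives one of $\bar p_2$, and $\mathsf P$ halts. ∎

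### A.9 Proof of Theorem 5

We use the Motzkin form
$$\mu(a)=a_1^4a_2^2+a_1^2a_2^4+a_3^6-3a_1^2a_2^2a_3^2 .$$
It is nonnegative but is not a sum of squares of polynomials [6]. It is at most $3$ on $[-1,1]^3$.

*Construction.* Consider an affine system on points
$$(z,a,a',\lambda)\in[0,1]^2\times[0,1]^3\times[0,1]^3\times[0,1].$$
Its letters are the dominoes and symbols $e^+,e^-$ for $e\in\{0,1\}^3$. Fix a domino $t_0$. The letters act as follows, leaving all other coordinates unchanged.

- Every letter halves $\lambda$.
- A domino $t$ applies $\varphi_t$ to $z$, and every other letter applies $\varphi_{t_0}$.
- The letter $e^+$ replaces $a$ by $(e+a)/2$, and $e^-$ replaces $a'$ by $(e+a')/2$.

Under $\nu$, the point $z$ is uniform, $a=a'=0$ and $\lambda=1$. Put
$$\Psi=\tfrac12\Lambda(z)^2+\tfrac16\lambda\,\mu(a-a').$$
The reduction outputs the stationary version of this system. Its dimension is bounded by Lemma 1.

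The score is
$$F(x)=\tfrac12f(\tilde x)+\tfrac16\,2^{-|x|}\mu\big(a(x)-a'(x)\big).$$
Here $\tilde x$ is $x$ with each new letter replaced by $t_0$. The points $a(x)$ and $a'(x)$ have as binary digits the $+$ letters and the $-$ letters of $x$, respectively.

*If $\mathsf P$ halts.* Lemma 3 gives $\inf F>0$ and $|F(xy)-F(xy')|=O(2^{-|x|})$. By Lemma 1, Theorem 1 and Lemma 5, the system is realizable. A finite HMM is a special case of a quantum HMM.

*If $\mathsf P$ does not halt.* Suppose there is a psd factorization by $k\times k$ Hermitian matrices. Let $u$ be a word of $+$ letters and $v$ a word of $-$ letters, and put $x=w^*_{\le n}uv$. Split the string $\mathtt 0\overleftarrow x\mathtt 1$ after $\overleftarrow v$. By (2) and (6), rescaling the two factors gives positive semidefinite matrices with
$$\operatorname{tr}(X_{n,u}Y_v)=6\cdot2^{|x|}F(x)=3\cdot2^{|x|}f(\tilde x)+\mu\big(a(u)-a'(v)\big).$$
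By Lemma 3, the first term on the right is at most $12\cdot2^{n+|uv|}B^{-2n}$, which tends to zero as $n\to\infty$.

Let $\mathbb D$ be the set of dyadic points of $[0,1)^3$, and choose one word for each. Lemma 6 gives positive semidefinite matrices with
$$\operatorname{tr}(X_aY_{a'})=\mu(a-a')\qquad(a,a'\in\mathbb D).$$

We finish with the argument of [25, 12]. Consider
$$\mathcal R=\big\{(a,R)\in(0,1)^3\times\mathbb C^{k\times k}:\ \|Y_{a'}^{1/2}R\|_F^2=\mu(a-a')\ \text{ for all }a'\in\mathbb D\big\}.$$
The defining equations are real polynomials of bounded degree, so finitely many suffice and $\mathcal R$ is semialgebraic. Taking $R=X_a^{1/2}$ shows that its projection to $a$ is dense in $(0,1)^3$.

We use the following facts from real algebraic geometry [6]. The projection of a semialgebraic set is semialgebraic and admits a semialgebraic section. A dense semialgebraic subset of a cube has nonempty interior. A semialgebraic map on an open set is smooth on a dense open subset. Together they give a smooth map $a\mapsto R(a)$, on some nonempty open $U\subseteq(0,1)^3$, whose graph lies in $\mathcal R$.

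Fix $a'\in\mathbb D\cap U$. Let $g_i(a)$ range over the real and imaginary parts of the entries of $Y_{a'}^{1/2}R(a)$. These functions are smooth on $U$, and
$$\mu(a-a')=\sum_ig_i(a)^2 .$$
The left side is $O(|a-a'|^6)$, so each $g_i$ is $O(|a-a'|^3)$. The Taylor expansion of $g_i$ at $a'$ therefore has no terms of degree below three. Comparing terms of degree six expresses $\mu$ as a sum of squares of cubic forms, a contradiction. ∎
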